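\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,textwidth=5.8in,textheight=8.85in,centering]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\proj}{\mathsf{P}^\perp}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathsf{E}_{\beta,\vartheta}}
\newcommand{\pot}{\mathsf{v}_\vartheta}

\title{A short proof that perceptrons localize\\ attention's mean-field landscape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tokens passing through a Transformer can be modeled by a Wasserstein gradient flow on the unit sphere, with attention as the interaction and the perceptron as an external potential. \'Alvarez-L\'opez, Geshkovski and Ruiz-Balet gave conditions under which the equilibria of this flow are singular or atomic. We prove their theorem in full in about a page and a half, without spherical harmonics or transversality. We also determine what its genericity assertions can mean, and show that strictly stable equilibria have finite support in every dimension.
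\end{abstract}

\section{Introduction}

A Transformer \cite{VSP} alternates self-attention, which couples the tokens, with a perceptron, which acts on each token separately. When depth is treated as time and the tokens are confined to the sphere, their distribution follows, for suitably symmetric weights, a Wasserstein gradient flow \cite{SABP,GLPR}. Attention alone admits the uniform measure as an equilibrium. \'Alvarez-L\'opez, Geshkovski and Ruiz-Balet \cite[Theorems 3.1--3.3]{AGR} showed that the perceptron changes this. If a ReLU perceptron has a non-analytic potential, then every equilibrium has a support of measure zero, and a finite one on the circle. The same holds for strictly stable equilibria when the activation is analytic. They also proved atomicity for generic parameters, in a sense recalled below.

These results belong to the study of supports of equilibria of interaction energies. Analytic continuation was used for this purpose on the line by Fellner and Raoul \cite{FR}, and on spheres by Bilyk et al.\ \cite[Section 5]{BGMPV}. Carrillo, Figalli and Patacchini \cite{CFP} proved that local minimizers of mildly repulsive energies are discrete. For positive definite anisotropic attention without a perceptron, Kachaiev et al.\ \cite{KBKKR} recently showed that every equilibrium other than the minimizer is singular.

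The only proof of the localization theorem that we know is the original one. It inverts the attention kernel by spherical harmonics, the Funk--Hecke formula and the positivity of Bessel functions. On the circle it then matches the potential across neighboring activation regions. Stable equilibria are treated by constructing localized test fields of mean zero. Genericity comes from parametric transversality, applied for ReLU on every stratum of a hyperplane arrangement.

\subsection*{Our contributions}

We reprove the three theorems together as \textbf{Theorem \ref{thm:main}}. The whole proof is in Sections \ref{ss:prelim} and \ref{ss:main}.

\begin{itemize}
\item For ReLU we keep the strategy of \cite{AGR}: a large support makes the attention potential quadratic, and this forces full support. We replace the spectral inversion by the fact that an injective endomorphism of a finite-dimensional space is onto. The circle needs no separate argument.

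\item For stable equilibria we also localize the test field, as in \cite{AGR}, but any bump function will do. The nonlocal part of the Hessian is small on sets of small mass, by Cauchy--Schwarz, so no cancellation has to be arranged.

\item The genericity assertions follow by evaluating the stationarity equation at one point, where it is affine in each output weight.
\end{itemize}

Beyond calculus, linear algebra and basic measure theory, the proof uses only Weierstrass approximation and the smallness of zero sets of analytic functions. Our other results are complements and play no role in it.

\section{Setup}

Throughout, $d\ge2$, $\sigma_d$ is the uniform probability measure on $\Sph$, and $\proj_x=I_d-xx^\top$. We write $\nabla$ and $\nabla^2$ for the gradient and Hessian on the sphere.

\subsection{The energy}

Fix a continuous activation $\sigma:\R\to\R$ and put $\varphi(s)=2\int_0^s\sigma$. The parameters are $\beta>0$ and $\vartheta=(a_j,\omega_j)_{j=1}^d\in(\R^{d+1})^d$. For a finite signed measure $\nu$ on $\Sph$, and $x\in\Sph$, set
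\[
f^\nu(x)\coloneqq\int e^{\beta x\cdot y}\diff\nu(y),\qquad
\pot(x)\coloneqq\sum_{j=1}^d\omega_j\varphi(a_j\cdot x).
\]
The function $f^\nu$ is real-analytic, since its formula defines an entire function of $x\in\mathbb C^d$. The energy of a probability measure $\mu\in\mathcal P(\Sph)$ and its first variation are
\[
\E[\mu]\coloneqq\frac1{2\beta}\int f^\mu\diff\mu+\frac12\int\pot\diff\mu,
\qquad
H\coloneqq\frac1\beta f^\mu+\frac12\pot .
\]

\subsection{Critical points}

The measure $\mu$ is \emph{stationary}, or a \emph{critical point}, if the field
\begin{equation}\label{eq:g}
g_{\beta,\vartheta}(x)\coloneqq\nabla H(x)
=\int e^{\beta x\cdot y}\,\proj_xy\diff\mu(y)+\sum_{j=1}^d\omega_j\,\sigma(a_j\cdot x)\,\proj_xa_j
\end{equation}
vanishes on $\supp\mu$. For $\sigma\in C^1$ and $\xi=\nabla\phi$ with $\phi\in C^\infty(\Sph)$, let $\mu_t$ be the image of $\mu$ under $x\mapsto\gamma_x(t)\coloneqq\exp_x(t\xi(x))$, and put
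\[
\mathrm{Hess}_\mu\E(\xi,\xi)\coloneqq\frac{\mathrm d^2}{\mathrm dt^2}\Big|_{t=0}\E[\mu_t].
\]
A critical point is \emph{strictly SOPD} (second-order positive-definite) if for some $\kappa>0$ and all such $\xi$,
\begin{equation}\label{eq:strict}
\mathrm{Hess}_\mu\E(\xi,\xi)\ge\kappa\|\xi\|_{L^2(\mu)}^2 .
\end{equation}
The definition in \cite{AGR} asks for this on the $L^2(\mu)$-closure of the smooth gradients, so it implies the one used here.

\section{Results}

\subsection{Atomicity of critical points}

The following statement collects Theorems 3.1, 3.2 and 3.3 of \cite{AGR}.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $\mu\in\mathcal P(\Sph)$.

\smallskip\noindent\textbf{(i)} Given $(\beta,\vartheta)$, suppose that either
\begin{itemize}
\item[(a)] $\sigma(s)=s_+$, the potential $\pot$ is not real-analytic on $\Sph$, and $\mu$ is stationary; or
\item[(b)] $\sigma$ is real-analytic and $\mu$ is a strictly SOPD critical point.
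\end{itemize}
Then $\sigma_d(\supp\mu)=0$, so $\mu$ is singular. If $d=2$, then $\supp\mu$ is finite.

\smallskip\noindent\textbf{(ii)} Let $\sigma$ be real-analytic with no zero in $\R\setminus\{0\}$. There is an open dense set $U_\mu\subset\R_{>0}\times(\R^{d+1})^d$ such that stationarity of $\mu$ for some $(\beta,\vartheta)\in U_\mu$ implies that $\supp\mu$ is finite.

\smallskip\noindent\textbf{(iii)} Let $\sigma(s)=s_+$. There is a dense set $U_\mu\subset\R_{>0}\times(\R^{d+1})^d$ such that stationarity of $\mu$ for some $(\beta,\vartheta)\in U_\mu$ implies that the restriction of $\mu$ to the active region $\mathcal A_\vartheta\coloneqq\bigcup_j\{x:a_j\cdot x>0\}$ is a sum of at most countably many atoms.
\end{theorem}

In case (b), a further test function gives finiteness in all dimensions and removes the need for analyticity.

\begin{proposition}\label{prop:strict}
If $d\ge2$ and $\sigma\in C^1(\R)$, then every strictly SOPD critical point has finite support.
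\end{proposition}

\subsection{The meaning of genericity}

In (ii) and (iii) the measure is fixed before the parameters are chosen. Our proof shows that this order makes both assertions weak: one can choose $U_\mu$ so that, at each of its points, $\mu$ is not stationary at all or, in (iii), does not charge $\mathcal A_\vartheta$. The transversality argument of \cite{AGR} gives more than is stated there, namely control of all the zeros of the field \eqref{eq:g} built from the fixed $\mu$. So that nothing is lost, we recover this too, without stratification. It yields a second proof of (ii) and (iii).

\begin{proposition}\label{prop:zeros}
Fix $\mu\in\mathcal P(\Sph)$. For $\sigma$ as in Theorem \ref{thm:main}(ii), the field $g_{\beta,\vartheta}$ has finitely many zeros for all $(\beta,\vartheta)$ in an open set of full measure. For $\sigma(s)=s_+$ and almost every $(\beta,\vartheta)$, it has at most countably many zeros in $\mathcal A_\vartheta$.
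\end{proposition}

One might hope for a single dense set of parameters that serves every $\mu$. In general there is none.

\begin{proposition}\label{prop:examples}
For $\sigma(s)=s$ and $d\ge2$, a nonempty open set of parameters admits stationary measures with full support. For $\sigma(s)=s_+$ and $d\ge3$, a nonempty open set of parameters admits atomless stationary measures supported in $\mathcal A_\vartheta$.
\end{proposition}

\subsection{Discussion}

\noindent\emph{(i) Width.} The proof of Theorem \ref{thm:main} works unchanged for any positive number of neurons.

\smallskip\noindent\emph{(ii) Kernels.} Rotation invariance and positive definiteness of the kernel enter that proof only through Lemma \ref{lem:quad}, hence only in case (a). We do not treat the anisotropic extension indicated in \cite[Remark 3.4]{AGR}. Softmax normalization is treated in Section \ref{s:normalized}.

\smallskip\noindent\emph{(iii) Other results.} The anti-concentration bound and the description of the global extrema in \cite{AGR} are separate from the localization theorem, and we do not revisit them.

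\section{Proofs}

\subsection{Preliminaries}\label{ss:prelim}

Call a subset of $\Sph$ \emph{thin} if it is $\sigma_d$-null and, when $d=2$, finite. A real-analytic function on a connected analytic manifold that is not identically zero has a zero set of measure zero \cite{Mit}, and in dimension one its zeros are isolated. Applying this to $|\nabla F|^2$ gives:
\begin{equation}\label{eq:thin}
\text{if $F$ is real-analytic and nonconstant on $\Sph$, then $\{\nabla F=0\}$ is thin.}
\end{equation}

Let $\mathcal Q$ be the finite-dimensional space of functions $x\mapsto x^\top Ax$ on $\Sph$, with $A\in\R^{d\times d}$. It contains the constants.

\begin{lemma}\label{lem:quad}
The map $p\mapsto f^{p\sigma_d}$ is a linear bijection of $\mathcal Q$. If $\mu\in\mathcal P(\Sph)$ and $f^\mu\in\mathcal Q$, then $\supp\mu=\Sph$.
\end{lemma}

\begin{proof}
We start with a standard argument from kernel theory \cite{Ste}. Expanding the exponential in its uniformly convergent power series gives, for a finite signed measure $\nu$,
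\[
\int f^\nu\diff\nu=\sum_{\alpha\in\mathbb N_0^d}\frac{\beta^{|\alpha|}}{\alpha!}\Big(\int x^\alpha\diff\nu\Big)^2 .
\]
If $f^\nu=0$, all moments of $\nu$ vanish, and $\nu=0$ by Weierstrass approximation. So $\nu\mapsto f^\nu$ is injective.

Next, there are constants $c_0,c_1$ such that
\[
\int e^{\beta x\cdot y}\,yy^\top\diff\sigma_d(y)=c_0I_d+c_1xx^\top\qquad(x\in\Sph).
\]
For $x=(1,0,\dots,0)$ this follows by changing the signs of $y_2,\dots,y_d$ and permuting them, and for other $x$ by rotation. Hence $p(y)=y^\top Ay$ is sent to $f^{p\sigma_d}=c_0\operatorname{tr}A+c_1p\in\mathcal Q$. This endomorphism of $\mathcal Q$ is injective, so it is onto.

If $f^\mu\in\mathcal Q$, then $f^\mu=f^{p\sigma_d}$ for some $p\in\mathcal Q$, and injectivity gives $\mu=p\sigma_d$. Since $p$ is analytic and not identically zero, it cannot vanish on a nonempty open set. Thus $\mu$ has full support.
\end{proof}

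\begin{lemma}\label{lem:hess}
Let $\sigma\in C^1(\R)$ and $C\coloneqq(1+\beta)e^\beta$. If $O\subset\Sph$ is open and $\xi=\nabla\phi$ with $\phi\in C_c^\infty(O)$, then
\[
\mathrm{Hess}_\mu\E(\xi,\xi)\le\int\nabla^2H(\xi,\xi)\diff\mu+C\mu(O)\|\xi\|_{L^2(\mu)}^2 .
\]
\end{lemma}

\begin{proof}
Differentiate
\[
\E[\mu_t]=\frac1{2\beta}\iint e^{\beta\gamma_x(t)\cdot\gamma_y(t)}\diff\mu(x)\diff\mu(y)+\frac12\int\pot(\gamma_x(t))\diff\mu(x)
\]
twice at $t=0$. The terms in which both derivatives fall on the same geodesic add up to $\int\nabla^2H(\xi,\xi)\diff\mu$. The mixed term is
\[
\iint e^{\beta x\cdot y}\big[\xi(x)\cdot\xi(y)+\beta\,(\xi(x)\cdot y)(\xi(y)\cdot x)\big]\diff\mu(x)\diff\mu(y)
\le C\Big(\int_O|\xi|\diff\mu\Big)^2,
\]
and Cauchy--Schwarz gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{ss:main}

\subsubsection*{Part I. The support is thin}

\emph{Case (a).} For $J\subset\{1,\dots,d\}$ define the real-analytic functions
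\[
q_J(x)\coloneqq\sum_{j\in J}\omega_j(a_j\cdot x)^2,\qquad H_J\coloneqq\frac1\beta f^\mu+\frac12q_J .
\]
By \eqref{eq:g}, at each point $x$ we have $\nabla H(x)=\nabla H_J(x)$ for $J=\{j:a_j\cdot x>0\}$. Stationarity therefore gives
\[
\supp\mu\subset\bigcup_J\{\nabla H_J=0\}.
\]
If some $H_J$ were constant, then $f^\mu\in\mathcal Q$, and $\supp\mu=\Sph$ by Lemma \ref{lem:quad}. Stationarity would make $H$ constant, so $\pot=2H-\frac2\beta f^\mu$ would be real-analytic, contrary to the hypothesis. Hence no $H_J$ is constant, and the finite union above is thin by \eqref{eq:thin}.

\smallskip\noindent
\emph{Case (b).} Now $H$ is real-analytic. If it is nonconstant, then $\supp\mu\subset\{\nabla H=0\}$ is thin by \eqref{eq:thin}. Suppose it is constant. Given $x\in\supp\mu$ and an open set $O\ni x$, take $\phi\in C_c^\infty(O)$ with $\nabla\phi(x)\ne0$. Then $\|\nabla\phi\|_{L^2(\mu)}>0$, so \eqref{eq:strict} and Lemma \ref{lem:hess} give $\kappa\le C\mu(O)$. Shrinking $O$ to $x$, we find that every point of the support has mass at least $\kappa/C$. The support is then finite, hence thin. This proves (i).

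\subsubsection*{Part II. Generic parameters}

Both assertions follow from one observation.
\begin{quote}
$(*)$ If $\sigma(a_j\cdot x)\ne0$ for some $j$, then an arbitrarily small change of $\vartheta$ makes $g_{\beta,\vartheta}(x)\neq0$.
\end{quote}
Indeed, a small move of $a_j$ orthogonal to $x$ ensures $\proj_xa_j\ne0$. Then \eqref{eq:g} is an affine function of $\omega_j$ with nonzero slope $\sigma(a_j\cdot x)\proj_xa_j$, so it vanishes for at most one value of $\omega_j$.

For (ii), fix $x\in\supp\mu$ and let $U_\mu\coloneqq\{(\beta,\vartheta):g_{\beta,\vartheta}(x)\ne0\}$. This set is open by continuity. By $(*)$ its closure contains all parameters with $a_1\cdot x\ne0$, so it is dense. No element of $U_\mu$ makes $\mu$ stationary, so the required implication holds.

For (iii), let $U_\mu$ consist of the parameters for which $\mu$ is not stationary or $\supp\mu\cap\mathcal A_\vartheta=\varnothing$. If $\mu$ is stationary for such a parameter, its restriction to $\mathcal A_\vartheta$ is zero, so the implication holds. For any parameter outside $U_\mu$ there is a point $x\in\supp\mu\cap\mathcal A_\vartheta$, and $(*)$ at $x$ gives elements of $U_\mu$ arbitrarily close to it. Thus $U_\mu$ is dense. \qed

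\subsection{Proof of Proposition \ref{prop:strict}}

Positivity of $\nabla^2H$ separates the points of a stationary support; see \cite{WGDS} for a use of this fact in Euclidean space. Since \eqref{eq:strict} can be tested only on gradients, we reach $\nabla^2H$ through oscillating test functions, as in the classical derivation of the Legendre--Hadamard condition.

Suppose that $\supp\mu$ is infinite. By compactness it contains points $x_n\to x_*$ with $x_n\ne x_*$ and $(x_n-x_*)/|x_n-x_*|\to\tau$, a unit tangent vector at $x_*$. The $C^1$ field $\nabla H$ vanishes at all these points, so $\nabla^2H(\tau,\tau)=0$ at $x_*$. The field $\eta(x)\coloneqq\nabla(\tau\cdot x)=\proj_x\tau$ equals $\tau$ at $x_*$. Let $O$ be an open cap centered at $x_*$, with $x_*$ removed. If its radius is small enough, then
\[
C\mu(O)\le\frac\kappa2,\qquad\text{and}\qquad\nabla^2H(\eta,\eta)<\frac\kappa2|\eta|^2\quad\text{on }O.
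\]
By \eqref{eq:strict} and Lemma \ref{lem:hess},
\[
\int\Big(\nabla^2H(\nabla\phi,\nabla\phi)-\frac\kappa2|\nabla\phi|^2\Big)\diff\mu\ge0\qquad\text{for all }\phi\in C_c^\infty(O).
\]
Choose $\chi\in C_c^\infty(O)$ with $\chi(x_n)\neq0$ for some $n$. Test with $k^{-1}\chi\sin(k\tau\cdot x)$ and $k^{-1}\chi\cos(k\tau\cdot x)$. Their gradients are $\chi\cos(k\tau\cdot x)\eta$ and $-\chi\sin(k\tau\cdot x)\eta$, up to uniform errors of order $1/k$. Adding the two inequalities and letting $k\to\infty$ gives
\[
\int\chi^2\Big(\nabla^2H(\eta,\eta)-\frac\kappa2|\eta|^2\Big)\diff\mu\ge0 .
\]
But the integrand is nonpositive, and negative near $x_n\in\supp\mu$. This is a contradiction. \qed

\subsection{Proofs of Propositions \ref{prop:zeros} and \ref{prop:examples}}

\begin{proof}[Proof of Proposition \ref{prop:zeros}]
We use Sard's theorem, that the critical values of a smooth map form a null set, in the manner of the classical construction of Morse functions \cite[\S6]{Mil}. Write $g=g_{\beta,\vartheta}$. A zero $x$ of $g$ is \emph{degenerate} if $Dg(x)h=0$ for some tangent vector $h\ne0$. Nondegenerate zeros are isolated.

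First let $\sigma$ be smooth, with any number of neurons. We claim that the set $N_j$ of parameters for which $g$ has a degenerate zero $x$ with $\omega_j\sigma(a_j\cdot x)\ne0$ is null. It is measurable, since it is the projection of a locally closed set and thus a countable union of compact sets. Freeze all parameters except $a_j$, with $\omega_j\ne0$, and let $G$ be the field \eqref{eq:g} without its $j$th neuron. On the $d$-dimensional manifold $\{t:\sigma(t)\neq0\}\times\Sph$ define a map to $\R^d$ by
\[
\Psi(t,x)\coloneqq tx-\frac{G(x)}{\omega_j\sigma(t)},
\qquad\text{so that}\qquad
\Psi(a_j\cdot x,x)=a_j-\frac{g(x)}{\omega_j\sigma(a_j\cdot x)} .
\]
The map $\Psi$ does not depend on $a_j$. At a degenerate zero, the second identity and its derivative along $h$ show that $a_j$ is a critical value of $\Psi$. The theorems of Sard and Fubini prove the claim.

For almost every parameter, the $a_j$ span $\R^d$ and no $\omega_j$ vanishes. If $\sigma$ is as in (ii), every $x$ then has $\omega_j\sigma(a_j\cdot x)\ne0$ for some $j$. So for almost every parameter all zeros of $g$ are nondegenerate. By compactness of the sphere, this property is open and implies that the zeros are finite in number.

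For ReLU, a zero $x\in\mathcal A_\vartheta$ of $g$ is a zero of $\nabla H_J$ with $J=\{j:a_j\cdot x>0\}\neq\varnothing$. Now $\nabla H_J$ is the field \eqref{eq:g} for the smooth activation $s\mapsto s$ and the neurons in $J$. By the claim, for almost every parameter each such $x$ is an isolated zero of one of the finitely many fields $\nabla H_J$. There are at most countably many of these points.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:examples}]
Let $\sigma(s)=s$, an activation also discussed in \cite[Remark 5.5]{AGR}. Then $\pot\in\mathcal Q$, and Lemma \ref{lem:quad} gives a unique $p\in\mathcal Q$ with $f^{p\sigma_d}=-\frac\beta2\pot$. It depends continuously on $(\beta,\vartheta)$ and vanishes when $\vartheta=0$. On the nonempty open set of parameters where $\|p\|_\infty<\frac12$, the measure $\mu=(1+p-\int p\diff\sigma_d)\sigma_d$ is a probability measure with full support. Since $f^{\sigma_d}$ is constant, so is $H$, and $\mu$ is stationary.

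For ReLU we use spherical analogues of the shell equilibria of \cite{BCLR}. Let $d\ge3$, $a_1\ne0$ and $z=a_1/|a_1|$, and assume that
\begin{equation}\label{eq:open1}
a_j\cdot x<0\qquad\text{for all $j\ge2$ and all $x\in\Sph$ with }z\cdot x\ge\sqrt3/2 .
\end{equation}
For $0<r<\frac12$ put $h=\sqrt{1-r^2}$. Let $\mu_r$ be the law of $hz+rw$, where $w$ is uniform on the unit sphere of $z^\perp$. This measure is atomless, and only the first neuron is active on its support. At a point $x=hz+ru$ of the support, symmetry makes its field $g(x)$ a multiple of $\proj_xz$, so $g(x)=0$ exactly when $z\cdot g(x)=0$. With $Z=1-u\cdot w$, whose law depends only on $d$, formula \eqref{eq:g} gives
\[
z\cdot g(x)=hr^2\big(m_\beta(r)+\omega_1|a_1|^2\big),\qquad
m_\beta(r)\coloneqq\mathbb E\big[Ze^{\beta(1-r^2Z)}\big].
\]
The function $m_\beta(r)$ is continuous in $(\beta,r)$ and strictly decreasing in $r\ge0$. Hence some $\mu_r$ is stationary whenever
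\begin{equation}\label{eq:open2}
m_\beta(1/2)<-\omega_1|a_1|^2<m_\beta(0).
\end{equation}
Conditions \eqref{eq:open1} and \eqref{eq:open2} are open. They hold when $a_j=-a_1$ for all $j\ge2$ and $\omega_1$ is suitably chosen.
\end{proof}

\section{Normalized self-attention}\label{s:normalized}

With softmax normalization, the stationarity condition of \cite{AGR} becomes
\begin{equation}\label{eq:softmax}
\nabla\Big(\log f^\mu+\frac12\pot\Big)=0\qquad\text{on }\supp\mu .
\end{equation}
The argument of case (a) applies here under the weakest possible hypothesis, since $\sigma_d$ satisfies \eqref{eq:softmax} when $\pot$ is constant.

\begin{proposition}\label{prop:softmax}
Let $\sigma(s)=s_+$ and let $\pot$ be nonconstant. If $\mu\in\mathcal P(\Sph)$ satisfies \eqref{eq:softmax}, then $\sigma_d(\supp\mu)=0$, and $\supp\mu$ is finite when $d=2$.
\end{proposition}

This contains \cite[Proposition 6.1]{AGR}, which assumes that no $q_J-q_{J^c}$ is constant on the sphere. Indeed, if $\pot$ is constant, then for some $J$ we have $q_J(x)-q_{J^c}(x)=\pot(x)-\pot(-x)=0$ on a nonempty open set, and hence everywhere.

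\begin{proof}
As in case (a), it suffices to show that no function $\log f^\mu+\frac12q_J$ is constant. Suppose that one is, so that $\log f^\mu\in\mathcal Q$. Every great circle then has a parametrization $x(\theta)=u\cos\theta+w\sin\theta$, with $u,w$ orthonormal, in which
\[
f^\mu(x(\theta))=\exp(c+r\cos2\theta)\qquad\text{for some }c\in\R,\ r\ge0 .
\]
Both sides are entire in $\theta$. At $\theta=\mathrm is$ with $s$ real, the left side has modulus at most $e^{\beta\cosh s}$. Thus $c+r\cosh2s\le\beta\cosh s$ for all $s$, which forces $r=0$. So $f^\mu$ is constant, and $\supp\mu=\Sph$ by Lemma \ref{lem:quad}. Now \eqref{eq:softmax} makes $\pot$ constant, a contradiction.
\end{proof}

\end{document}
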